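\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\err}{\operatorname{err}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Training Gap in Neural PDE Solvers:\\
Neuron Condensation and the Sharp Logarithmic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a variational neural solver becomes when its weights
and centers are trained by gradient flow for an unlimited time. The model is
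the periodic equation $-u''+u=f$, approximated by $P$ Gaussians of fixed
variance, with random initial centers and small initial weights. With
probability tending to one, the worst final error in the energy norm, over the
unit ball of $L^2$, has exact order $(\log P)^{-1/2}$. If the same centers are
frozen, it is $O(\log P/P)$.

The loss is caused by condensation. We construct a deterministic load for which
all $P$ neurons merge into $O(\sqrt{\log P})$ clusters and converge to a
spurious local minimum, although the exact solution is itself a network of
width $O(\sqrt{\log P})$.

The rate cannot be improved for a fixed Baire-generic load either. In the
mean-field scaling, the worst error is at least of order $(\log\log P)^{-1/2}$.
The results hold, with the corresponding exponents, for a class of analytic and
Gevrey kernels.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation and main results}

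A variational neural solver, such as the Deep Ritz method \cite{EY}, computes
its output by following the gradient of a PDE energy in parameter space. Its
error analysis usually concerns another object, namely a global near-minimizer
of that energy. We call the difference between their accuracies the
\emph{training gap}.

In his study of the coercivity gap, Zuazua \cite{Z} keeps three questions apart:
whether small energy gives an accurate state, whether minimizing parameters stay
bounded, and whether an algorithm reaches small energy. He answers the first two
for $-\Delta u+u=f$ in $\R^d$ and sums of $P$ Gaussians of fixed variance. The
parameters may escape, while near-minimizing states converge at the rate
$(\log P)^{-1/2}$. The third question is left open, and so is the question of
whether the logarithm is intrinsic.

We answer both for gradient flow in the periodic one-dimensional version of this
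model. The realization class has an algebraic rate. The logarithm is the exact
rate of the \emph{trained} network, even after infinite time. For Gaussians, our
results are the following.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The worst final error of gradient flow has exact order $(\log P)^{-1/2}$.
With frozen centers it is $O(\log P/P)$. Training the centers thus raises the
width needed for a given accuracy from nearly linear to exponential in the
inverse accuracy.
\item The lower bound holds for an exact solution made of $m=O(\sqrt{\log P})$
Gaussians. A network of width $\exp(cm^2)$ can therefore fail, with probability
tending to one, to learn a network of width $m$ on the circle.
\item In the mean-field scaling the worst error is at least
$c(\log\log P)^{-1/2}$, and the width in (ii) becomes $\exp\exp(cm^2)$.
\item For any prescribed rate $o((\log P)^{-1/2})$, a Baire-generic fixed load
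violates that rate along a sequence of widths.
\end{enumerate}

The precise statements are Theorems~\ref{thm:main} and~\ref{thm:generic}.

The bad load is one harmonic of frequency $Bk$, with $B$ fixed and
$k\asymp\sqrt{\log P}$, plus a perturbation that tends to zero. Since the kernel
is strongly smoothing, the network first sees the part of the perturbation at
frequency $k$. This part sweeps the neurons into $2k$ clusters of alternating
sign. A part at frequency $3k$ then keeps the clusters from splitting, and the
main harmonic is never learned.

Two difficulties have to be overcome. First, a single neuron left behind with
almost zero weight may grow and release the network. We must therefore follow
every neuron, and a mean-field limit is not enough. Second, the time scales
involved can differ by large powers of $P$. Sampling errors of size $P^{-1/2}$
are then not small perturbations of the later stages.

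\subsection{Literature review}

The closure of the Gaussian classes, and attainment in that closure, are studied
in \cite{F,FZ}. Fern\'andez and Zuazua \cite{FZ} also prove that an adaptive
descent method converges to a stationary point, and leave open the cost of
reaching a prescribed tolerance. The general theory of possibly unbounded
gradient trajectories is developed in \cite{KGDJ,DJK}. These convergence
theorems do not estimate the error of the limit in terms of the width.

Positive results for wide networks come mainly from two regimes. In the lazy
regime the parameters barely move \cite{JGH,COB}, and our upper bound uses this
idea. In the mean-field regime, Chizat and Bach \cite{CB} show that the
infinite-width flow, if it converges, converges to a global minimizer; see also
\cite{PPP}, and \cite{C} for quantitative results on regularized problems with a
conic metric. Our doubly exponential bound limits any version of their theorem
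that is uniform in the load. Positive landscape results for weighted kernel
discrepancies in one dimension are given in \cite{LKS}.

Among negative results, \cite{WE,ZZZZ} show that training can be slow. Bounds of
that kind leave open what happens as $t\to\infty$. Local minima obtained by
duplicating the neurons of a smaller network go back to Fukumizu and Amari
\cite{FA}; see also \cite{PS}. Our final configuration is of their type, and the
work lies in proving that it attracts almost all the probability. The closest
dynamical result we know is due to Boursier and Flammarion \cite{BF}. They show
that early alignment drives ReLU networks of any width to a spurious stationary
point on a particular data set, by a mechanism tied to the nonsmooth activation.
Here the kernel is smooth, the energy is exact, and outside the mean-field
regime the error does tend to zero with the width. The issue is its rate.

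We use the word \emph{condensation}, as in \cite{LXMZ}, for the merging of many
neurons into a few. Unlike in the collisions of \cite{Z}, the merging weights
have the same sign and remain bounded.

\subsection{Structure of the paper}

Section~\ref{sec:model} states the theorems, and Section~\ref{sec:upper} proves
the upper bounds. Section~\ref{sec:load} constructs the bad loads.
Sections~\ref{sec:cond} and~\ref{sec:capture} follow the flow into the spurious
minimum. Generic loads are treated in Section~\ref{sec:generic}.

\section{An elliptic model and its training dynamics}\label{sec:model}

\subsection{The energy, the realization class, and the flow}

On $\T=\R/2\pi\Z$, with normalized Lebesgue measure, the solution of $-u''+u=f$
minimizes
\[
J(v)=\tfrac12\|v\|_{H^1}^2-(f,v)_{L^2}=J(u)+\tfrac12\|v-u\|_{H^1}^2 .
\]
Let $G$ be a real even kernel whose Fourier coefficients $g_n$ satisfy
\begin{equation}\label{eq:G}
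C^{-1}(1+|n|)^{-C}\le g_n\,e^{\tau_0|n|^\beta}\le C(1+|n|)^{C},
\qquad \tau_0>0,\quad 0<\beta\le2 .
\end{equation}
Periodized Gaussians have $\beta=2$. The Poisson kernel and the periodization of
$\tanh'$ have $\beta=1$. For $\Theta=(\Theta_j)_{j\le P}$ with
$\Theta_j=(a_j,x_j)\in\R^2$, we consider
\begin{equation}\label{eq:flow}
\Phi_P(\Theta)=\frac MP\sum_{j=1}^Pa_jG(\cdot-x_j),
\qquad \dot\Theta=-\nabla(J\circ\Phi_P)(\Theta).
\end{equation}
Here $M=M_P\in[1,P]$ is any given sequence. The choice $M=P$ is the
parametrization of \cite{Z}, $M=\sqrt P$ is the neural tangent scaling, and
$M=1$ is the mean-field scaling.

The initial centers are independent and uniform on $\T$. The initial weights are
independent of the centers, and $\max_j|a_j(0)|\le P^{-1/3}$ with probability
tending to one. This covers zero weights and centered Gaussian weights of
variance $1/P$.

Since $J$ is bounded below, the flow is global. The error decreases along it,
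and we set
\[
\err_P(f)=\lim_{t\to\infty}\|\Phi_P(\Theta(t))-u\|_{H^1}
=\inf_{t\ge0}\|\Phi_P(\Theta(t))-u\|_{H^1}.
\]
We write $\err_P^{\rm fr}(f)$ for the same limit when only the weights are
trained.

\subsection{The rate of the trained solver}

\begin{theorem}[Sharp rate after unlimited training]\label{thm:main}
There are $c,C>0$, depending only on $G$, and deterministic loads $f_P$ with
$\|f_P\|_{L^2}\le1$, such that the following statements hold with probability
tending to one as $P\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $\|f\|_{L^2}\le1$, one has $\err_P(f)\le C(\log 2M)^{-1/\beta}$.
\item One has
\[
\err_P(f_P)\ge c\,\bigl(\log(M\log P)\bigr)^{-1/\beta}.
\]
For this load, $\Theta(t)$ converges to a local minimizer of $J\circ\Phi_P$ with
at most $C(\log(M\log P))^{1/\beta}$ distinct centers. The exact solution is a
linear combination of at most $C(\log(M\log P))^{1/\beta}$ translates of $G$.
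\item For all $\|f\|_{L^2}\le1$, one has $\err_P^{\rm fr}(f)\le C\log P/P$.
\end{enumerate}
\end{theorem}

The bounds (a) and (b) match whenever $M\ge\log P$. In particular, for Gaussians
and $M=P$ or $M=\sqrt P$,
\[
\sup_{\|f\|_{L^2}\le1}\err_P(f)\asymp(\log P)^{-1/2}
\]
with probability tending to one. The next result removes the dependence of the
bad load on the width.

\begin{theorem}[Generic loads]\label{thm:generic}
Assume $M\ge\sqrt P$, and let $\kappa_P>0$ tend to zero. For every $f$ in a
residual subset of $L^2(\T)$,
\[
\limsup_{P\to\infty}\ \mathbb P\bigl(\err_P(f)>\kappa_P(\log P)^{-1/\beta}\bigr)=1 .
\]
\end{theorem}

\subsection{The particle system and a relaxation estimate}

Write $\av$ for the average over $j=1,\dots,P$, and put
$\|\Theta\|^2=\av|\Theta_j|^2$ and $\|p\|_{C^m}=\max_{i\le m}\|p^{(i)}\|_\infty$.
Let $K$ be the kernel with Fourier coefficients $\lambda_n=(1+n^2)g_n^2$. Define
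\[
\mu=\av a_j\delta_{x_j},\qquad R=K*\mu-M^{-1}G*f,\qquad
\mathcal E=\frac1{2M^2}\|MG*\mu-u\|_{H^1}^2 .
\]
The energy $\mathcal E$ is convex in $\mu$, and $R$ is its first variation. After
multiplying time by $M^2/P$, the flow \eqref{eq:flow} reads
\begin{equation}\label{eq:particles}
\dot a_j=-R(x_j),\qquad \dot x_j=-a_jR'(x_j),
\qquad\text{that is,}\qquad \dot\Theta_j=-\nabla(aR)(\Theta_j).
\end{equation}
Here $ap$ denotes the function $(a,x)\mapsto ap(x)$. With
\[
(p,q)_\Theta=\av\bigl[p(x_j)q(x_j)+a_j^2p'(x_j)q'(x_j)\bigr],
\qquad \|p\|_\Theta^2=(p,p)_\Theta,
\]
we have $\frac d{dt}\ip\mu p=-(R,p)_\Theta$ and
$\dot{\mathcal E}=-\|R\|_\Theta^2$. If $|a_j|,|a_j^*|\le\bar A$ and $\bar A\ge1$,
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\bigl|\nabla(ap)(\Theta_j)\cdot(\Theta_j-\Theta_j^*)-a_jp(x_j)+a_j^*p(x_j^*)\bigr|
\le\bar A\|p\|_{C^2}|\Theta_j-\Theta_j^*|^2 .
\end{equation}

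\begin{lemma}[Relaxation]\label{lem:relax}
Fix $\Theta^*$, and set $E=\mathcal E(\Theta)-\mathcal E(\Theta^*)$ and
$D=\|\Theta-\Theta^*\|^2$. Suppose that on $[0,t_*]$ one has $E\ge0$, the weights
of $\Theta$ and $\Theta^*$ are bounded by $\bar A\ge1$, and
$\bar A\int_0^{t_*}\|R\|_{C^2}\le\frac14$. Then
\[
D\le2D(0),\qquad t_*E(t_*)\le D(0),\qquad
\Bigl(\int_0^{t_*}\|R\|_\Theta\Bigr)^2\le(D(0)+E(0))\log(1+t_*).
\]
\end{lemma}

\begin{proof}
Convexity and \eqref{eq:taylor} give $\dot D\le-2E+2\bar A\|R\|_{C^2}D$. Hence
$D(t)+2\int_0^tE\le2D(0)$. Since $E$ decreases, the first two bounds follow.
Integration by parts gives $\int(1+t)\|R\|_\Theta^2\le E(0)+\int E$, and the
Cauchy--Schwarz inequality gives the third.
\end{proof}

By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one,
\begin{equation}\label{eq:disc}
\max_j|a_j(0)|\le P^{-1/3},\qquad
\Bigl|\av\mathbf 1_{\mathcal I}(x_j(0))-\frac{|\mathcal I|}{2\pi}\Bigr|\le P^{-1/3}
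\quad\text{for all arcs }\mathcal I .
\end{equation}
We will often use Bernstein's inequality $\|p'\|_\infty\le N\|p\|_\infty$ for
trigonometric polynomials of degree at most $N$.

\section{State convergence with trained and with frozen centers}\label{sec:upper}

Let $\|f\|_{L^2}\le1$, and let $u_N$ be the Fourier truncation of $u$ to
$|n|\le N$. Then $\|u-u_N\|_{H^1}\le1/N$. Moreover $u_N=G*\nu_N$ for a
trigonometric polynomial $\nu_N$ with $\|\nu_N\|_{C^1}\le CN^Ce^{\tau_0N^\beta}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume \eqref{eq:disc}. The initial error is at most $CM$, so we may take $M$
large. Choose $N=\lfloor c(\log M)^{1/\beta}\rfloor$ so that
$\|\nu_N\|_{C^1}\le M^{1/6}$, and set $\Theta_j^*=(\nu_N(x_j(0))/M,\,x_j(0))$.
Integration by parts against the discrepancy in \eqref{eq:disc} gives
\[
\|\Phi_P(\Theta^*)-u\|_{H^1}\le N^{-1}+CM^{1/6}P^{-1/3}\le 2N^{-1}.
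\]
Also $D(0)+\mathcal E(\Theta(0))\le CM^{-2/3}$. If $E(0)\le0$, we are done.
Otherwise let $t_*\le M^2$ be maximal such that $E\ge0$ on $[0,t_*]$ and
$\int_0^{t_*}\|R\|_{C^2}\le M^{-1/4}$. Up to this time, every weight and center
moves by at most $M^{-1/4}$.

We have $|\widehat R(n)|\le(2\lambda_n\mathcal E)^{1/2}$. Hence the part of $R$
above a suitable frequency $N'\le C(\log M)^{1/\beta}$ is at most $M^{-3}$ in
$C^2$. A trigonometric polynomial $p$ of degree at most $N'$ satisfies
$|p|\ge\frac12\|p\|_\infty$ on an arc of length $1/N'$. This arc contains a
fraction at least $c/N'$ of the centers, so
$\|p\|_{C^2}\le C(N')^3\|p\|_\Theta$. Lemma~\ref{lem:relax} now gives
\[
\int_0^{t_*}\|R\|_{C^2}\le C(N')^3\bigl(M^{-1/3}\sqrt{\log M}+M^{-1}\bigr)<M^{-1/4}.
\]
Thus either $E(t_*)=0$ or $t_*=M^2$. In both cases $M^2E(t_*)\le CM^{-2/3}$, and
the squared error at time $t_*$ is at most $4N^{-2}+CM^{-2/3}$.
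\end{proof}

Part (c) is a standard argument, which combines periodic translation networks
\cite{MM} with norming sets \cite{JSW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
With frozen centers the state converges to the $H^1$ projection of $u$ on the
span of the translates. With probability tending to one, all gaps between
centers are $O(\log P/P)$. For $N=\lfloor cP/\log P\rfloor$, Bernstein's
inequality then gives $\|p\|_\infty\le2\max_j|p(x_j)|$ whenever $\deg p\le3N$.
By the Hahn--Banach theorem, some signed measure $\sigma$ on the centers, of
total variation at most $2$, integrates these polynomials exactly. The Fourier
coefficients of $\nu_N\sigma$ and $\nu_N$ agree for $|n|\le2N$. Therefore
\[
\|G*(\nu_N\sigma)-u_N\|_{H^1}\le CN^Ce^{\tau_0N^\beta-\tau_0(2N)^\beta}\le N^{-1}.
\qedhere
\]
\end{proof}

\section{A load with a spurious minimum}\label{sec:load}

\subsection{Scales and interpolation}

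Set
\[
L=(\log P)^{2/\beta},\qquad A=L^{p_1},\qquad \theta=A^{-p_2},\qquad
k=\bigl\lceil(C_0\log(ML))^{1/\beta}\bigr\rceil,
\]
\[
\Lambda_\alpha=e^{-2\tau_0(\alpha k)^\beta},\qquad \varepsilon=\Lambda_{11/5}.
\]
The constants $p_1\ge16$, $p_2$ and $C_0$ are chosen large, \emph{in this order},
depending only on $G$. Then $P$ is taken large. Unless we say otherwise, $C$
does not depend on $p_1,p_2,C_0$. We have $k\le L$ and $\log P\le L$. For fixed
$\alpha\ge1$, we also have $\log(1/\Lambda_\alpha)=o(L^2)$ and
\begin{equation}\label{eq:lambda}
\min_{|n|\le\alpha k}\lambda_n\ge L^{-C}\Lambda_\alpha,\qquad
\sum_{|n|\ge\alpha k}|n|^3\lambda_n\le L^C\Lambda_\alpha .
\end{equation}
The same bounds hold for $g_n$, with $\Lambda_\alpha^{1/2}$ in place of
$\Lambda_\alpha$.

We call a quantity \emph{negligible} if it is $O(e^{-ck^\beta})$, with $c>0$
depending only on $G$. An example is $\Lambda_{\alpha'}/\Lambda_\alpha$ for fixed
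$\alpha'>\alpha$. Note that $ML\le e^{k^\beta/C_0}$. For large $C_0$, a
negligible quantity therefore stays negligible when multiplied by a given power
of $ML$, and it is smaller than any given power of $1/L$. We use this finitely
many times.

For $l\in\Z/2k\Z$, put
\[
z_l=\pi l/k,\qquad \sigma_l=(-1)^l,\qquad z_l^*=z_l+\sigma_l\theta .
\]
Let $\mathcal H$ be the $4k$-dimensional space spanned by $\sin2kx$ and the
trigonometric polynomials of degree less than $2k$.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $k|\zeta_l-z_l|\le10L^{-2}$ for all $l$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $p\in\mathcal H$, then $\|p\|_{C^3}\le L^C\max_l(|p|+|p'|)(\zeta_l)$.
\item If $\deg p<3k$, then $\|p\|_{C^3}\le L^C\max_l(|p|+|p'|+|p''|)(\zeta_l)$.
\item If $\deg p<2k$ and $k|\zeta'_l-\pi l/(2k)|\le10L^{-2}$ for $0\le l<4k$,
then $\|p\|_{C^3}\le L^C\max_l|p(\zeta_l')|$.
\end{enumerate}
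\end{lemma}

\begin{proof}
Take the exact nodes first. The discrete Fourier transform of
$k^{-m}p^{(m)}(z_l)$ gives the sums of $(in/k)^m\widehat p(n)$ over the residue
classes modulo $2k$. In (ii), each class contains at most three frequencies, and
the numbers $n/k$ are bounded and $2$-separated. In (i), each nonzero class
contains two frequencies. In the zero class, $m=0$ gives $\widehat p(0)$ and
$m=1$ gives the coefficient of $\sin2kx$. In (iii) there is no aliasing.

In each case, $\|p\|_\infty$ is thus at most $Ck$ times the largest of the data
$k^{-m}|p^{(m)}|$. By Bernstein's inequality, moving the nodes changes these data
by $O(L^{-2}\|p\|_\infty)$, which can be absorbed.
\end{proof}

\subsection{Construction of the load}

The flow will converge to the measure
\[
\mu_*=\sum_lm_l\delta_{z_l^*},\qquad m_l=\frac{\sigma_lA+b_l}{2k},
\qquad |b_l|\le P^{-1/3}.
\]
The numbers $b_l$ are deterministic. They will be zero except in
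Section~\ref{sec:generic}. If $b=0$, then $\mu_*$ is $2\pi/k$-periodic, has zero
mass, and $\widehat\mu_*(k)=A\cos k\theta$. In that case the load
\[
f_*=M(1-\partial_x^2)G*\mu_*
\]
of the state $MG*\mu_*$ is negligible in $L^2$. Set
$B=\lceil3\cdot2^{1/\beta}\rceil$ and $T_0=\cos kx\,\sin^2kx$.

\begin{lemma}[The trapping potential]\label{lem:load}
For $0<\kappa\le1$, there is a signed measure $\nu$ with at most $(B^2+B)k$
atoms such that $T=K*\nu$ satisfies
\begin{equation}\label{eq:T}
T(z_l^*)=T'(z_l^*)=0\quad\text{for all }l,\qquad \|T-T_0\|_{C^3}\le L^C\theta .
\end{equation}
Moreover, let $u=MG*(\mu_*-\varepsilon\nu)$ and $f=-u''+u$. Then
$f-f_*-\kappa\cos Bkx$ is negligible in $L^2$, and
\begin{equation}\label{eq:gap}
\|u-MG*\mu_*\|_{H^1}\ge\frac{\kappa}{2Bk}.
\end{equation}
\end{lemma}

\begin{proof}
Define $\mathcal Fp$ by $G*\mathcal Fp=-M\varepsilon p$, so that
$f-f_*=\mathcal FT$. Since $\beta\le2$, we have
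\[
3^\beta<2(11/5)^\beta<B^\beta .
\]
By the first inequality, $\mathcal Fp$ is negligible if $\deg p\le3k$ and
$\|p\|_\infty\le2$. By the second,
$T_1=-\kappa g_{Bk}(M\varepsilon)^{-1}\cos Bkx$ is negligible in $C^3$. Note that
$\mathcal FT_1=\kappa\cos Bkx$.

For $\deg p\le Bk$, multiply the polynomial with coefficients
$\widehat p(n)/\lambda_n$ by the uniform probability measure on $(B^2+B)k$
equally spaced points, and call the result $\nu_p$. Then $K*\nu_p-p$ has no
frequencies below $B^2k$. Its $C^3$ norm, and the $L^2$ norm of its image under
$\mathcal F$, are at most
\[
ML^C\Lambda_{B^2}^{1/2}\Lambda_B^{-1}\|p\|_\infty .
\]
This is a negligible multiple of $\|p\|_\infty$, because $B^\beta>2$.

By Lemma~\ref{lem:interp}(i), the map from $p\in\mathcal H$ to the values and
first derivatives of $K*\nu_p$ at the $z_l^*$ is therefore invertible, with
inverse bounded by $L^C$. These data are $O(L^C\theta)$ for $K*\nu_{T_0+T_1}$.
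We can thus cancel them with some $p\in\mathcal H$ of size $O(L^C\theta)$, and we
take $\nu=\nu_{T_0+T_1+p}$. Finally, the left side of \eqref{eq:gap} equals
$\|\mathcal FT\|_{H^{-1}}$, and the component of $\mathcal FT$ at frequency $Bk$
is exactly $\kappa\cos Bkx$.
\end{proof}

\begin{proposition}[Capture]\label{prop:capture}
For the loads of Lemma~\ref{lem:load}, with probability tending to one,
$\Theta(t)$ converges to a local minimizer at which $\mu=\mu_*$.
\end{proposition}

Taking $b=0$ and $\kappa=1$, we obtain Theorem~\ref{thm:main}(b). The next two
sections prove the proposition. For these loads, the potential $R$ and the
energy $E$ in excess of that of $\mu_*$ are
\begin{equation}\label{eq:E}
R=K*(\mu-\mu_*)+\varepsilon T,\qquad E=Q+\varepsilon\ip\mu T,\qquad
Q=\tfrac12\ip{\mu-\mu_*}{K*(\mu-\mu_*)} .
\end{equation}

\section{Condensation of all the neurons}\label{sec:cond}

\begin{proposition}[Condensation]\label{prop:cond}
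With probability tending to one, there are a time $t_1$ and a partition of the
neurons into clusters $\mathcal C_l$, $l\in\Z/2k\Z$, such that at time $t_1$ and
for $j\in\mathcal C_l$,
\begin{equation}\label{eq:cond}
|x_j-z_l|\le\theta^2,\qquad |a_j-\sigma_lA|\le CL,\qquad
\Bigl|\frac1P\sum_{i\in\mathcal C_l}a_i-m_l\Bigr|\le A^2\theta .
\end{equation}
Moreover $|\mathcal C_l|/P=(1+o(1))/(2k)$, and the weights in each cluster have
variance at least $ck^{-2}$.
\end{proposition}

In this section only, the exponent in $L^C$ may depend on $p_1$ and $p_2$.

\subsection{The leading dynamics}

Let $\psi=\cos kx$. Let $\mathcal V$ be the space of trigonometric polynomials of
degree less than $2k$ that are orthogonal to $\psi$ in $L^2$. By the description
of $\mu_*$,
\begin{equation}\label{eq:mustar}
\ip{\mu_*}\psi=A+O(\theta),\qquad
|\ip{\mu_*}p|\le P^{-1/3}\|p\|_\infty\quad(p\in\mathcal V).
\end{equation}
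We decompose
\[
R=-\rho\psi+q+r,\qquad \rho=2\lambda_k\ip{\mu_*-\mu}\psi ,
\]
where $q$ is the projection of $K*(\mu-\mu_*)$ on $\mathcal V$. The remainder $r$
consists of $\varepsilon T$ and of the frequencies $|n|\ge2k$ of $K*(\mu-\mu_*)$.
Set
\[
Q_1=\tfrac12\ip{\mu-\mu_*}q\ge0,\qquad s(t)=k\int_0^t\rho,\qquad
I(t)=\int_0^t\bigl(\|q\|_{C^3}+\|r\|_{C^3}\bigr).
\]
Let $t_1$ be the first time at which $\rho=2\lambda_k\theta$, or $s=2kA$, or
$\max_j|a_j|=3A$. Then $t_1\le A/(\lambda_k\theta)$. On $[0,t_1]$, the function
$s$ is increasing, and
\begin{equation}\label{eq:t1}
(1+t_1)\rho\le L^C,\qquad \log(1+t_1)\le L^2,\qquad
(1+t_1)\|r\|_{C^3}\le L^C\Lambda_2/\Lambda_1 .
\end{equation}
Put $\delta=L^C(P^{-1/3}+\Lambda_2/\Lambda_1)$, with $C$ so large that $\delta$
bounds the last quantity in \eqref{eq:t1}, as well as $k|a_j(0)|$ and $Q_1(0)$.
We can make $\delta$ smaller than any given power of $1/L$.

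In the variables $Y_j=(W_j,X_j)=k\Theta_j$, the system \eqref{eq:particles}
becomes
\begin{equation}\label{eq:Y}
\dot Y_j=\dot s\,\nabla Z(Y_j)+O(L^C\dot I),\qquad Z(W,X)=W\cos X .
\end{equation}
Let $\bar Y_j=k\bar\Theta_j$ solve $d\bar Y_j/ds=\nabla Z(\bar Y_j)$ with
$\bar Y_j(0)=(0,X_j(0))$, and let $\bar\mu$ be the corresponding measure. Along
this reference flow,
\begin{equation}\label{eq:ref}
\frac{dZ}{ds}=\cos^2X+W^2\sin^2X\ge\min(|Z|,1),\qquad
\frac{d}{ds}\sin X=-Z\sin X .
\end{equation}
The true neurons satisfy \eqref{eq:ref} up to errors whose absolute integral is
at most $L^CI$. In particular $Z(\bar Y_j)\ge0$ and $Z(Y_j)\ge-\delta-L^CI$.
Writing $Z_-$ for the negative part of $Z$, we also have
\begin{equation}\label{eq:hess}
\nabla^2Z=\begin{pmatrix}0&-\sin X\\-\sin X&-Z\end{pmatrix}
\le(|\sin X|+Z_-)\,\mathrm{Id}.
\end{equation}

For fixed $s$, the reference neurons are independent. Their law is invariant
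under $(a,x)\mapsto(a,-x)$ and $(a,x)\mapsto(-a,x+\pi/k)$. Hence $\ip{\bar\mu}p$
has mean zero for $p\in\mathcal V$, and so does its $s$-derivative
$k^{-1}(\psi,p)_{\bar\Theta}$. For $p$ in the Fourier basis of $\mathcal V$, the
summands and their $s$-derivatives are bounded by $L^C$. We apply Hoeffding's
inequality on a grid of mesh $1/P$ in $s$. It shows that, with probability
tending to one,
\begin{equation}\label{eq:conc}
|\ip{\bar\mu}p|+|(\psi,p)_{\bar\Theta}|\le P^{-1/3}\|p\|_\infty
\qquad(p\in\mathcal V,\ 0\le s\le2kA).
\end{equation}
Let $\Omega$ be the set of initial data satisfying \eqref{eq:disc} and
\eqref{eq:conc}.

\subsection{Control of the other frequencies}

The low frequencies are far stiffer than $\psi$, so a Lipschitz estimate for $q$
would be too weak. We use instead the fact that $q$ dissipates $Q_1$.

\begin{lemma}[Comparison with the reference flow]\label{lem:shadow}
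Given $N$, the following holds on $\Omega$ if $C_0$ is large enough. One has
$I(t_1)\le L^{-N}$. If $|\cos X_j(0)|\ge L^{-N}$, then $|Y_j-\bar Y_j|\le L^{-N}$
on $[0,t_1]$. Finally, on $[0,t_1]$,
\begin{equation}\label{eq:sampling}
\|p\|_{C^3}\le L^C\|p\|_\Theta\qquad(\deg p<2k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: \eqref{eq:sampling} holds as long as $I\le L^{-C_*}$, for a large
constant $C_*$.} Consider the neurons for which $X_j(0)$ is within $L^{-2}$ of a
multiple of $\pi/2$. They form $4k$ groups, each containing a fraction at least
$L^{-4}$ of all neurons. Each group thus contains a neuron at which
$p^2+a^2(p')^2\le L^4\|p\|_\Theta^2$.

By \eqref{eq:ref}, the groups at multiples of $\pi$ stay within $10L^{-2}$ of
these multiples, and they have $|W_j|\ge\frac12$ for $s\ge1$. The other groups
start near equilibria of $\nabla Z$. By \eqref{eq:hess}, they stay within
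$10L^{-2}$ of them for $s\le1$. We conclude with Lemma~\ref{lem:interp}(iii) for
$s\le1$, and with Lemma~\ref{lem:interp}(i) for $s\ge1$.

\emph{Step 2: an estimate on a subinterval.} Let $[t',t'']\subset[0,t_1]$, and
let $\mathcal G$ be a set of neurons. Put
\[
F=I+(1+t)Q_1+\max_{j\in\mathcal G}|Y_j-\bar Y_j|,\qquad
\Gamma=\exp\int_{s(t')}^{s(t'')}\max_{j\in\mathcal G}|\sin\bar X_j|\,ds .
\]
Let $\chi\ge\max(\delta,\,F(t'),\,1-|\mathcal G|/P)$. We claim that, for a
constant $C_1$ independent of $N$ and $C_0$,
\begin{equation}\label{eq:claim}
\Gamma^2\sqrt\chi\le L^{-2C_1}\quad\Longrightarrow\quad
F\le L^{C_1}\Gamma^2\sqrt\chi\ \text{ on }[t',t''].
\end{equation}
We argue on the maximal interval on which $\Gamma I\le L^{-C_*}$. On the segment
from $\bar Y_j$ to $Y_j$, \eqref{eq:hess} gives
$\nabla^2Z\le|\sin\bar X_j|+L^C|Y_j-\bar Y_j|$. For $j\in\mathcal G$, Gronwall's
lemma gives
\begin{equation}\label{eq:indiv}
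|Y_j-\bar Y_j|\le L^C\Gamma(\chi+I)
\end{equation}
as long as the second term of this Hessian bound is at most $1/(2kA)$. For large
$C_*$ and $C_1$, \eqref{eq:indiv} itself ensures that this remains true.

Set $D=P^{-1}\sum_{j\in\mathcal G}|\Theta_j-\bar\Theta_j|^2$. By
\eqref{eq:mustar} and \eqref{eq:conc},
$\ip{\mu-\bar\mu}q=2Q_1+O(\chi\|q\|_\infty)$. The neurons outside $\mathcal G$
contribute $O(L^C\chi\|q\|_\infty)$ to this pairing. Using \eqref{eq:taylor}, we
get
\[
\tfrac12\dot D\le\Bigl(\max_{\mathcal G}|\sin\bar X_j|+\frac1{2kA}\Bigr)\dot sD
-2Q_1+L^C\|q\|_{C^2}(D+\chi)+L^C\|r\|_{C^1},
\]
and therefore
\begin{equation}\label{eq:D}
D(t)+\int_{t'}^tQ_1\le L^C\Gamma^2\chi .
\end{equation}
By \eqref{eq:conc}, \eqref{eq:D} and Step 1,
\[
|(\psi,q)_\Theta|\le L^C(\chi+\sqrt D)\|q\|_{C^2}\le L^C\Gamma\sqrt\chi\,\|q\|_\Theta .
\]
Hence
\[
\dot Q_1=-(R,q)_\Theta\le-\tfrac12\|q\|_\Theta^2
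+L^C\bigl(\rho^2\Gamma^2\chi+\|r\|_{C^1}^2\bigr).
\]
We multiply by $1+t$, integrate, and use \eqref{eq:t1} and \eqref{eq:D}. This
gives
\[
(1+t)Q_1+\tfrac12\int_{t'}^t(1+\tilde t)\|q\|_\Theta^2\,d\tilde t\le L^C\Gamma^2\chi .
\]
By the Cauchy--Schwarz inequality and Step 1, $I\le L^C\Gamma\sqrt\chi$. For
large $C_1$, this improves the assumption $\Gamma I\le L^{-C_*}$. Together with
\eqref{eq:indiv}, it proves \eqref{eq:claim}.

\emph{Step 3: two applications.} Let $\chi_0=L^{-N'}$ with $N'$ large, and let
\[
\mathcal G_0=\{j:|\cos X_j(0)|\ge\chi_0/2\},\qquad s_0=1+\log(4/\chi_0^2).
\]
By \eqref{eq:disc}, $\mathcal G_0$ omits a fraction at most $\chi_0$ of the
neurons. For $j\in\mathcal G_0$, \eqref{eq:ref} gives $Z(\bar Y_j)\ge\chi_0^2/4$
at $s=1$. It then gives $Z(\bar Y_j)\ge1$ and $|\sin\bar X_j|\le e^{s_0-s}$ for
$s\ge s_0$.

While $s\le s_0$, we apply \eqref{eq:claim} to all neurons, with $\chi=2\delta$
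and $\Gamma\le e^{s_0}\le11\chi_0^{-2}$. If $\delta$ is a small enough power of
$1/L$, we obtain $F\le\chi_0$. For $s\ge s_0$, we apply \eqref{eq:claim} to
$\mathcal G_0$, with $\chi=\chi_0$ and $\Gamma\le e$. We obtain
$F\le e^2L^{C_1-N'/2}\le L^{-N}$.
\end{proof}

We fix $N$ so large that all errors $L^{C-N}$ below are smaller than $\theta^3$.

\subsection{No neuron is left behind}

Lemma~\ref{lem:shadow} does not locate the neurons that start close to the saddle
points $(0,\frac\pi2+\pi l)$ of $Z$. To treat them, we vary one initial center
and keep the others fixed.

Put $\rho_0=2\lambda_kA$ and $\tau=k\rho_0t$. For $s\le3L$, we have
$|W_j|\le s+1$ and $\rho=\rho_0(1+O(L/A))$. Thus $\tau=2L$ is reached before
$t_1$, and $s=\tau+o(1)$ until then. We have $dY_j/d\tau=\nabla H(\tau,Y_j)$,
where $H=-WR(X/k)/\rho_0$. Since $p_1\ge16$, on the strip $|W|\le3L$,
\begin{equation}\label{eq:eta}
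\|H(\tau,\cdot)-Z\|_{C^2}\le\eta(\tau),\qquad
\int_0^{2L}\eta\,d\tau\le CL^3/A+L^{C-N}\le L^{-12}.
\end{equation}
We call neuron $j$ \emph{slow} if $Z(Y_j)\le L^{-8}$ at $\tau=2L$.

\begin{lemma}[Absence of slow neurons]\label{lem:slow}
The probability that $\Omega$ holds and some neuron is slow is at most $1/P$.
\end{lemma}

\begin{proof}
A slow neuron has $\int_0^{2L}|\nabla Z(Y_j)|^2d\tau\le2L^{-8}$. Its path has
length at most $3L^{-7/2}$ and contains a point where $|\nabla Z|\le L^{-4}$. It
therefore stays within $L^{-3}$ of one saddle point for $\tau\le2L$.

Take two initial data in $\Omega$ that differ only in $x_j(0)$. Suppose that $j$
is slow for both, near the same saddle. We mark the second solution with a tilde,
and let $\eta$ be the sum of the two functions in \eqref{eq:eta}. Put
\[
\Delta_i=Y_i-\tilde Y_i,\qquad |\Delta|^2=\sum_{i=1}^P|\Delta_i|^2,\qquad
d_0=|\Delta(0)|\le2L^{-3}.
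\]
We claim that $d_0\le e^{-2L}$. Suppose not, and define $\tau_*\in(0,2L)$ by
$d_0e^{\tau_*}=L^{-2}$. We work on $[0,\tau_*]$.

\emph{Step 1: growth of the full difference.} We expand $H$ at $Y_i$ and
$\tilde H$ at $\tilde Y_i$. With Hessians evaluated at points of the segment
between them,
\[
\frac12\frac{d}{d\tau}|\Delta|^2
=-\frac{kP}{\rho_0}\ip{\mu-\tilde\mu}{K*(\mu-\tilde\mu)}
+\frac12\sum_i(\nabla^2H+\nabla^2\tilde H)[\Delta_i,\Delta_i].
\]
The first term is nonpositive. By \eqref{eq:hess}, the Hessians are at most
$1+C(\eta+L^{-10}+L|\Delta|)$. A continuity argument gives
\begin{equation}\label{eq:Delta}
|\Delta(\tau)|\le2d_0e^\tau .
\end{equation}

\emph{Step 2: the potentials hardly differ.} Let $U(t)=\int_0^t(R-\tilde R)$. We
show that
\begin{equation}\label{eq:U}
\|U\|_{C^2}\le L^Cd,\qquad d=2P^{-1/2}d_0e^\tau .
\end{equation}
Fix $\tau$. Up to that time, $\|\Theta-\tilde\Theta\|\le d$ by \eqref{eq:Delta}.
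By \eqref{eq:lambda}, the $C^2$ norm of the frequencies $|n|\ge2k$ of
$R-\tilde R$ has time integral at most $d$. Also
$\int(\|R\|_{C^2}+\|\tilde R\|_{C^2})\,dt\le L^C$. For a large constant $C'$, we
can therefore split the time interval into at most $L^{C+C'}$ pieces, on each of
which every $\Theta_i$ travels a length at most $L^{-C'}$.

On a piece starting at $t'$, let $U_0(t)$ be the part of $U(t)-U(t')$ of degree
less than $2k$. We integrate the identity
\[
\dot\Theta_i-\dot{\tilde\Theta}_i=-\nabla(a\dot U)(\Theta_i)
-\bigl[\nabla(a\tilde R)(\Theta_i)-\nabla(a\tilde R)(\tilde\Theta_i)\bigr],
\]
using integration by parts for the term with $\dot U_0$. Taking the root mean
square over $i$ gives
\[
\|U_0(t)\|_{\Theta(t)}\le L^Cd+L^{C-C'}\sup\|U_0\|_{C^2}.
\]
For large $C'$, \eqref{eq:sampling} lets us absorb the last term. Summing over
the pieces proves \eqref{eq:U}.

\emph{Step 3: the unstable direction.} The Hessian of $Z$ at the saddle has the
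eigenvalue $1$, with an eigenvector $\mathbf e=(1,\pm1)/\sqrt2$. The function
$\zeta=\mathbf e\cdot\Delta_j$ satisfies $|\zeta(0)|=d_0/\sqrt2$ and
\[
\frac{d\zeta}{d\tau}=\zeta+O\bigl((L^{-3}+\eta)|\Delta|\bigr)
-k\,\mathbf e\cdot\nabla\Bigl(a\frac{dU}{d\tau}\Bigr)(\Theta_j).
\]
We multiply by $e^{-\tau}$ and integrate, again by parts in the last term. By
\eqref{eq:Delta} and \eqref{eq:U},
\[
e^{-\tau_*}\zeta(\tau_*)=\zeta(0)+O\bigl((L^{-2}+L^CP^{-1/2})d_0\bigr).
\]
Thus $|\zeta(\tau_*)|\ge L^{-2}/2$. This contradicts $|\Delta_j|\le2L^{-3}$ and
proves the claim.

Now fix all initial parameters except $x_j(0)$. The values of $x_j(0)$ for which
$\Omega$ holds and $j$ is slow lie in $2k$ arcs of length $e^{-2L}/k$. They have
probability at most $e^{-2L}\le P^{-2}$. It remains to sum over $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
Assume that $\Omega$ holds and that no neuron is slow. By \eqref{eq:ref}, every
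neuron has $Z(Y_j)\ge1$ at $s=3L$. From then on,
\[
s-4L\le Z(Y_j)\le|W_j|\le s+1,\qquad |\sin X_j|\le e^{5L-s}+\theta^3 .
\]
We have $k\ip\mu\psi=\av Z(Y_j)$ and $\ip\mu\psi\le\ip{\mu_*}\psi$. Hence
$s\le kA+5L$, and the stopping condition at $t_1$ must be
$\ip{\mu_*-\mu}\psi=\theta$. It follows that $s(t_1)=kA+O(L)$. This gives the
clusters and the first two bounds in \eqref{eq:cond}.

By Lemma~\ref{lem:shadow}, \eqref{eq:mustar} and \eqref{eq:conc}, we have
$|\ip{\mu-\mu_*}p|\le\theta\|p\|_\infty$ for $p\in\mathcal V$. We test
$\mu-\mu_*$ with the polynomial
\[
\frac1{2k}\Bigl(1+2\sum_{n=1}^{k-1}\cos n(x-z_l)+\cos k(x-z_l)\Bigr),
\]
which equals $1$ at $z_l$ and $0$ at the other nodes. The last quantity in
\eqref{eq:cond} is then at most $CkA\theta\le A^2\theta$. The cluster sizes follow
from \eqref{eq:cond}.

For the variance, note that $\cos\bar X_j$ keeps its sign, so that
\[
s-|\bar W_j|=\int_0^s(1-|\cos\bar X_j|).
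\]
If $|\sin X_j(0)|\le0.01$, then \eqref{eq:ref} gives
$|\sin\bar X_j|\le0.01\,e^{-s^2/4}$, and the integral is at most $\frac14$. If
$0.01\le|\cos X_j(0)|\le0.02$, then $|\cos\bar X_j|\le\frac12$ for $s\le1$, and
the integral is at least $\frac12$. By \eqref{eq:disc} and
Lemma~\ref{lem:shadow}, each type makes up a fixed positive fraction of every
cluster, and weights of different types differ by at least $1/(5k)$.
\end{proof}

\section{Capture by the spurious minimum}\label{sec:capture}

The potential $\varepsilon T$ contracts every cluster, since
$\sigma_lT''\approx2k^2$ near $z_l^*$. However, the frequencies just above $2k$
also act on the variances of the clusters, and they can be much stronger than
$\varepsilon T$. They could tear apart a cluster whose variance is far smaller
than those of its neighbors.

The shift $\theta$ was introduced to prevent this. A center moves at a speed
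proportional to its weight. Moving a cluster from $z_l$ to $z_l^*$ therefore
spreads it by a known amount, and all the variances become comparable.

For $j\in\mathcal C_l$, put $y_j=x_j-z_l^*$. Write $[\,\cdot\,]_l$ for the average
over $\mathcal C_l$, and define
\[
V_l=[y^2]_l,\qquad
\mathsf m_l=\frac1P\sum_{j\in\mathcal C_l}a_j-m_l,\qquad
\mathsf d_l=\frac1P\sum_{j\in\mathcal C_l}a_jy_j .
\]
Let $l(j)$ be the cluster of neuron $j$. If $|a_j|\le2A$ and $|y_j|\le1$, then
\begin{equation}\label{eq:expand}
\begin{split}
\ip{\mu-\mu_*}p={}&\sum_l\bigl(\mathsf m_lp(z_l^*)+\mathsf d_lp'(z_l^*)\bigr)
+\tfrac12\av a_jy_j^2p''(z_{l(j)}^*)\\
&+O\bigl(A\|p\|_{C^3}\max_j|y_j|^3\bigr).
\end{split}
\end{equation}
We take for $p$ the Hermite basis of $\mathcal H$ at the $z_l^*$. By
Lemma~\ref{lem:interp}(i) and \eqref{eq:lambda},
\begin{equation}\label{eq:moments}
|\mathsf m_l|+|\mathsf d_l|\le A^C\bigl(\sqrt{Q/\Lambda_2}+\max_jy_j^2\bigr).
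\end{equation}
The rest of the argument is deterministic, and starts from the conclusion of
Proposition~\ref{prop:cond}.

\subsection{Displacement of the clusters}

\begin{lemma}[Comparable variances]\label{lem:shift}
Let $t_2=t_1+\theta^{-1/2}/\Lambda_2$ and $h_0=\theta/A$. At time $t_2$,
\[
V_l\ge L^{-3}h_0^2,\qquad y_j^2\le L^3h_0^2,\qquad |a_j-\sigma_{l(j)}A|\le CL,
\qquad E\le A^C\theta^{1/2}\Lambda_2h_0^2 .
\]
\end{lemma}

\begin{proof}
Define $\Theta^*$ by $x_j^*=z_{l(j)}^*$, and by adding to the weights $a_j(t_1)$ a
constant on each cluster, chosen so that the measure of $\Theta^*$ is $\mu_*$. By
\eqref{eq:cond}, $D(t_1)+E(t_1)\le A^C\theta^2$.

Consider the maximal subinterval $[t_1,t]$ of $[t_1,t_2]$ on which
$\int\|R\|_{C^2}\le\theta^{1/3}$. There every neuron moves by $O(A\theta^{1/3})$.
By \eqref{eq:T}, $a_jT(x_j)\ge0$, so that $E\ge Q\ge0$. Lemma~\ref{lem:relax}
gives
\[
D\le A^C\theta^2,\qquad \int\|R\|_\Theta\le A^C\theta .
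\]
The frequencies $|n|\ge2k$ of $K*(\mu-\mu_*)$, together with $\varepsilon T$, are
then at most $A^C\theta\Lambda_2$ in $C^2$. We apply Lemma~\ref{lem:interp}(i) to
the remaining part of $R$, and find
\[
\int\|R\|_{C^2}\le A^C\int\bigl(\|R\|_\Theta+\theta\Lambda_2\bigr)\le A^C\theta^{1/2}.
\]
The subinterval is therefore all of $[t_1,t_2]$. Lemma~\ref{lem:relax} also gives
$E(t_2)\le A^C\theta^{5/2}\Lambda_2$, which is the last assertion.

Averaging over $\mathcal C_l$ shows that
$(|R|+|R'|)(z_l)\le A^C(\|R\|_\Theta+\theta\|R\|_{C^2})$. The time integral of the
right side is at most $A^C\theta$. By \eqref{eq:particles} and Gronwall's lemma,
every weight and every center moves by at most $A^C\theta$. With
$c_l=\int_{t_1}^{t_2}R'(z_l)$, we obtain at time $t_2$
\[
y_j=-\sigma_l\theta-a_jc_l+O(A^C\theta^{3/2}),\qquad j\in\mathcal C_l .
\]
By \eqref{eq:moments}, $[ay]_l=O(A^C\theta^{5/4})$. This determines $c_l$, and
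gives
\[
y_j=\sigma_l\theta\Bigl(\frac{a_j[a]_l}{[a^2]_l}-1\Bigr)+O(A^C\theta^{5/4}).
\]
The weights in $\mathcal C_l$ are still $\sigma_lA+O(L)$, with variance at least
$ck^{-2}$. Hence $|y_j|\le CLh_0$ and $V_l\ge ck^{-2}h_0^2$.
\end{proof}

\subsection{Uniform contraction of the clusters}

Set
\[
\gamma=2k^2A\varepsilon,\qquad h(t)=h_0e^{-\gamma(t-t_2)},\qquad
t_3=t_2+L^2/\gamma .
\]

\begin{lemma}[Contraction]\label{lem:contract}
On $[t_2,t_3]$, for all $l$ and $j$,
\begin{equation}\label{eq:boot}
L^{-20}\le\frac{V_l}{h^2}\le L^5,\qquad |y_j|\le A^2h,\qquad
|a_j-\sigma_{l(j)}A|\le L^2,\qquad E\le\theta^{1/3}\Lambda_2h^2 .
\end{equation}
\end{lemma}

\begin{proof}
These inequalities are strict at $t_2$. We assume them on $[t_2,t]$ and improve
each one. We write $\omega$ for any bound of the form $A^C\theta^{1/6}$. The
exponents $C$ do not depend on $p_1$ or $p_2$. We may thus treat $L^C/A$ and
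$\omega$ as $o(1)$.

By \eqref{eq:T} and \eqref{eq:moments}, with $V=\av y_j^2$,
\begin{equation}\label{eq:lower}
E\ge\varepsilon\ip\mu T=\frac\gamma2V\bigl(1+O(L^2/A)\bigr)\ge L^{-21}\gamma h^2,
\qquad |\mathsf m_l|+|\mathsf d_l|\le\omega h .
\end{equation}
We now write $R=p+\varepsilon T+r$, where $p$ is the part of $K*(\mu-\mu_*)$ with
$|n|\le9k/4$. Since $9/4>11/5$, we have $\|r\|_{C^3}\le\theta^2\varepsilon$.

\emph{Step 1: the velocity controls the potential.} Put
$S=\max_l(|R|+|R'|)(z_l^*)$ and $S_2=\max_l|R''(z_l^*)|$.
Lemma~\ref{lem:interp}(ii) gives $\|R\|_{C^3}\le L^C(S+S_2+\varepsilon)$. Next,
$A|[y]_l|\le\omega h+L^2\sqrt{V_l}$, so that $[y]_l=o(\sqrt{V_l})$. Hence
\[
\bigl[(R'(z_l^*)+R''(z_l^*)y)^2\bigr]_l
\ge\tfrac12\bigl(R'(z_l^*)^2+V_lR''(z_l^*)^2\bigr).
\]
Expanding $R(x_j)$ and $R'(x_j)$ at $z_l^*$, we deduce that
$S+AhS_2\le L^C\|R\|_\Theta+A^Ch^2\|R\|_{C^3}$. As $h\le\theta$, the last term can
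be absorbed, and
\begin{equation}\label{eq:control}
S+Ah\|R\|_{C^3}\le L^C\bigl(\|R\|_\Theta+\gamma h\bigr).
\end{equation}

\emph{Step 2: a length estimate.} We have $-\frac12\dot V=\av a_jy_jR'(x_j)$. We
expand this at the sites and compare with \eqref{eq:expand} for the function $R$.
Using \eqref{eq:control} and $\ip{\mu-\mu_*}R=2Q+\varepsilon\ip\mu T\ge E$, we get
\begin{equation}\label{eq:virial}
-\tfrac12\dot V=2\ip{\mu-\mu_*}R+O\bigl(\omega h(S+h\|R\|_{C^3})\bigr)
\ge2E-\omega h\bigl(\|R\|_\Theta+\gamma h\bigr).
\end{equation}
The left side is at most $\sqrt V\|R\|_\Theta$. With \eqref{eq:lower}, this gives
\begin{equation}\label{eq:loj}
E\le L^Ch\|R\|_\Theta,\qquad \gamma h\le L^C\|R\|_\Theta .
\end{equation}
We use the first inequality as in {\L}ojasiewicz's length argument. It implies
$\|R\|_\Theta/h\le-L^C\dot E/E$. By \eqref{eq:boot} and \eqref{eq:lower},
$E(t_2)/E(t)\le e^{3L^2}$. Therefore
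\begin{equation}\label{eq:length}
\int_{t_2}^t\Bigl(\frac{\|R\|_\Theta+S}h+A\|R\|_{C^3}\Bigr)\le L^C .
\end{equation}

\emph{Step 3: energy, weights, and the upper bound on the variances.} By
\eqref{eq:loj},
\[
\frac d{dt}\log\frac E{h^2}\le2\gamma-L^{-C}\frac E{h^2}.
\]
Thus $E/h^2\le\max(A^C\theta^{1/2}\Lambda_2,\,L^C\gamma)$. This improves the
energy bound, since $\gamma/\Lambda_2$ is negligible. Next,
$|\dot a_j|\le S+A^2h\|R\|_{C^1}$. By \eqref{eq:length}, each weight moves by at
most $A^C\theta$. Finally, \eqref{eq:lower}, \eqref{eq:virial} and \eqref{eq:loj}
give
\[
\dot V\le-2\gamma(1-CL^2/A)V+\omega h\|R\|_\Theta .
\]
By \eqref{eq:length} and $\gamma(t-t_2)\le L^2$, we get $V\le2L^3h^2$. Hence
$V_l\le6L^4h^2$.

\emph{Step 4: the lower bound on the variances.} Put
\[
\phi_l(t)=\int_{t_2}^t\bigl(\sigma_lAR''(z_l^*)-\gamma\bigr).
\]
For $j\in\mathcal C_l$, \eqref{eq:particles} reads
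\begin{equation}\label{eq:yj}
\frac d{dt}\frac{y_j}h=-\frac{a_jR'(z_l^*)}h
-\bigl(\dot\phi_l+O(L^2\|R\|_{C^3})\bigr)\frac{y_j}h .
\end{equation}
We multiply by $y_j/h$ and average over $\mathcal C_l$. Since
$|[ay]_l|\le\omega h$, \eqref{eq:length} yields
\begin{equation}\label{eq:Vl}
\frac{V_l(t)}{h(t)^2}=\frac{V_l(t_2)}{h_0^2}\,e^{-2\phi_l(t)+o(1)} .
\end{equation}
By Step 3 and Lemma~\ref{lem:shift}, $\phi_l\ge-4\log L$ for every $l$. We now use
the alternation of signs to make this bound two-sided.

Let $U=A\int_{t_2}^tp$. This polynomial has degree at most $9k/4$. By
\eqref{eq:T}, \eqref{eq:length} and $A\varepsilon(t-t_2)\le L^2$,
\[
\|U\|_{C^3}\le L^C,\qquad (|U|+|U'|)(z_l^*)\le L^C\theta,\qquad
\phi_l=\sigma_lU''(z_l^*)+o(1).
\]
The same estimates then hold at $z_l$. We subtract from $U$ its Hermite
interpolant in $\mathcal H$ at the $z_l$, which is $O(L^C\theta)$ in $C^3$. The
difference has a double zero at every $z_l$. It therefore equals $w\sin^2kx$ with
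$\deg w\le k/4$, and
\[
\phi_l=2k^2\sigma_lw(z_l)+o(1).
\]
We have $\|w''\|_\infty\le(k/4)^2\|w\|_\infty$. Within distance $\pi/k$ of a
maximum point of $|w|$, the function $w$ thus keeps its sign, and
$|w|\ge(1-\pi^2/32)\|w\|_\infty\ge\frac23\|w\|_\infty$. This interval contains
nodes of both parities. At one of them, $\sigma_lw(z_l)\le-\frac23\|w\|_\infty$.
Consequently $2k^2\|w\|_\infty\le6\log L+o(1)$, and
\begin{equation}\label{eq:phi}
|\phi_l|\le7\log L\qquad\text{for every }l .
\end{equation}
Now \eqref{eq:Vl} gives $V_l\ge L^{-18}h^2$.

\emph{Step 5: individual neurons.} The bound \eqref{eq:phi} holds at all times up
to $t$. Variation of constants in \eqref{eq:yj}, together with
\eqref{eq:length}, gives $|y_j|/h\le L^CA<A^2$. This improves the last remaining
inequality in \eqref{eq:boot}.
\end{proof}

\subsection{Convergence of the parameters}

\begin{proof}[Proof of Proposition~\ref{prop:capture}]
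Let $\mathcal N$ be the affine space defined by $y_j=0$ and $\mathsf m_l=0$ for
all $j$ and $l$. On $\mathcal N$, we have $\mu=\mu_*$ and $R=\varepsilon T$. By
\eqref{eq:T}, all its points are critical. Consider a variation $(a_j',x_j')$, and
let $\mu'$ be the induced variation of $\mu$. The Hessian of $E$ on $\mathcal N$
is
\[
\ip{\mu'}{K*\mu'}+\varepsilon\av a_jT''(z_{l(j)}^*)(x_j')^2 .
\]
As in \eqref{eq:moments}, the first term is at least $L^{-C}\Lambda_2$ times the
sum of the squared variations of the $\mathsf m_l$. For variations orthogonal to
$\mathcal N$, the $a_j'$ are constant on each cluster. On such variations, the
Hessian is therefore at least $\varepsilon\|\cdot\|^2$, at all points of
$\mathcal N$ with $1\le\sigma_{l(j)}a_j\le2A$. These points are local minimizers.

Near them, the second and third derivatives of $E$ are bounded by $P^C$. The
distance $d$ from $\Theta$ to $\mathcal N$ thus satisfies
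\begin{equation}\label{eq:final}
\dot d\le-\varepsilon d+P^Cd^2,\qquad \|\dot\Theta\|\le P^Cd .
\end{equation}
By \eqref{eq:boot} and \eqref{eq:lower}, $d(t_3)\le e^{-L^2}$. On the other hand,
$P^C/\varepsilon=e^{o(L^2)}$. Hence $d$ decays exponentially, and each neuron moves
by $o(1)$ after $t_3$. The trajectory stays in the region where \eqref{eq:final}
holds, and it converges to a point of $\mathcal N$.
\end{proof}

\begin{remark}[What a computation would see]
In this example the parameters converge, no weight vanishes, and the limit passes
the first- and second-order optimality tests. The exact solution nevertheless
belongs to the realization class, with almost all of the width to spare. The
failure is visible in the $H^{-1}$ residual, which equals the error in
\eqref{eq:gap}.
\end{remark}

\section{Persistence of the gap for generic loads}\label{sec:generic}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
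Let $\mathcal O_n$ be the interior of the set of loads $f\in L^2$ such that, for
some $P\ge n$,
\[
\mathbb P\bigl(\err_P(f)>\kappa_P(\log P)^{-1/\beta}\bigr)>1-1/n .
\]
By Baire's theorem, it suffices to show that every $\mathcal O_n$ is dense.

Let $f_0$ be a trigonometric polynomial, and write its solution as $G*\nu_0$. In
Section~\ref{sec:load}, take $b_l=\nu_0(z_l^*)/M$ and $\kappa=C\kappa_P$. These
choices are admissible for large $P$, since $M\ge\sqrt P$. The uniform measures
on the sites $z_l^*$ converge weakly to Lebesgue measure. Hence $f_*\to f_0$, and
the loads $f_P$ of Lemma~\ref{lem:load} converge to $f_0$ in $L^2$. For a suitable
$C$, Proposition~\ref{prop:capture} and \eqref{eq:gap} give
$\err_P(f_P)\ge2\kappa_P(\log P)^{-1/\beta}$ on the event of
Proposition~\ref{prop:cond}.

Fix a large $P$ and an initial datum in that event. We show that $\err_P$ is
continuous at $f_P$. View the energy as a function of $2k$ masses and $2k$ sites.
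By the Hessian bound above, $\mu_*$ is a nondegenerate critical point. By the
implicit function theorem, it persists and varies continuously for $f$ near
$f_P$. Its masses remain nonzero, so $R=R'=0$ at its sites. We thus obtain a
translate $\mathcal N_f$ of $\mathcal N$ that consists of critical points of the
width-$P$ energy.

For $f$ close to $f_P$, \eqref{eq:final} holds for $\mathcal N_f$, with
$\varepsilon/2$ in place of $\varepsilon$. Moreover $\Theta(t_3)$ depends
continuously on $f$. The trajectory therefore converges to a point of
$\mathcal N_f$, which proves continuity. By Fatou's lemma, $f_P\in\mathcal O_n$
for all large $P$. Since trigonometric polynomials are dense in $L^2$, so is
$\mathcal O_n$.
\end{proof}

\section{Scope, limitations, and open directions}

\begin{itemize}[leftmargin=*]
\item \textbf{Domain and dimension.} The theorems are proved on the circle. The
proof uses translation symmetry in Section~\ref{sec:cond} and one-dimensional
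Hermite interpolation in Section~\ref{sec:capture}. We do not prove the lower
bound in higher dimensions, or in the whole-space setting of \cite{Z}.

\item \textbf{Mean-field scaling.} For $M=1$, we have the lower bound
$(\log\log P)^{-1/\beta}$ but no matching upper bound. The true rate may be
slower.

\item \textbf{Loads.} Theorem~\ref{thm:generic} concerns category, and it yields a
subsequence of widths. The behavior for random loads, and for one load at all
large widths, is open.

\item \textbf{Optimization.} We treat exact gradient flow from small weights.
Noise, large steps, or the insertion of new neurons as in \cite{FZ} may release
the network. Since $T\not\equiv0$, one additional neuron does provide a descent
direction. Theorem~\ref{thm:main}(c) gives no bound on the time that the frozen
method needs.
\end{itemize}

\section{Conclusion}

The coercivity gap shows that parameters may diverge while states converge to the
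solution. Training can fail in the opposite way: the parameters converge, but to
a network that has lost almost all of its width. In the periodic Gaussian model,
this mechanism determines the worst-case accuracy of gradient flow. The rate is
$(\log P)^{-1/2}$, and no amount of training time improves it.

\end{document}
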